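# Dimension Barriers to Stable Learning of First-Order Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how stably one approximate first-order Nash equilibrium (FONE) of a smooth zero-sum game can be learned. The learner sees the whole game and may be randomized and computationally unbounded. Its stability constant is the Lipschitz constant of its output distribution as a function of the payoff gradient. For games with bounded Lipschitz gradients on Euclidean unit balls of dimensions $m$ and $n$, and any fixed sufficiently small accuracy, the optimal constant is $\Theta(\min\{m,n\})$. The same construction settles existence in Hilbert space: given two nonempty bounded closed convex strategy sets, every smooth zero-sum game has approximate FONE of every accuracy if and only if one of the sets is compact. Both barriers reach quadratic zero-sum games on boxes, measured in the normalized Euclidean norm. In dimension $d$ the stability constant is $\Omega(\log d)$, and on the box of $L^2[0,1]$ some quadratic game has no $\varepsilon$-FONE for a fixed $\varepsilon>0$.

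## 1 Introduction

First-order stationarity is a forgiving target in smooth non-convex optimization. Approximate stationary points exist on every bounded closed convex subset of a Hilbert space. Projected gradient ascent reaches one in a number of steps independent of the dimension, so the effect of a small gradient error on its iterates is also independent of the dimension. First-order Nash equilibria (FONE) are meant to play the same role in non-concave games.

Soleymani, Farina, Jaillet and Piliouras [1] found a homological obstruction to learning FONE stably, already in a quadratic zero-sum game on a box. Their theorem concerns continuous deterministic dynamics that fix every FONE and attract to the whole FONE set. As they note, it leaves room for methods that randomize, jump, or select a single equilibrium.

We show that a barrier remains when all this freedom is granted. Such methods need not have an attractor, so we measure stability with respect to the payoffs: nearby games should produce nearby output distributions. The obstruction is then governed by the dimension of the smaller strategy set. When both sets are noncompact, it can remove approximate equilibria altogether.

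The paper has three main results.

- **The optimal stability constant.** Consider normalized smooth zero-sum games on two Euclidean unit balls, the smaller of dimension $d$. At a small constant accuracy, every learner that succeeds with probability $2/3$ has two games at distance $O(1/d)$ on which its output distributions are a constant distance apart. A matching learner exists (Theorem 3.3).
- **A characterization of existence.** On bounded closed convex sets in Hilbert spaces, approximate FONE exist in all smooth zero-sum games exactly when one strategy set is compact (Theorem 3.4).
- **Quadratic games on boxes.** In the normalized Euclidean norm, this class has no dimension-free stable learner at small constant accuracy. Its infinite-dimensional version can lack approximate FONE (Theorem 3.5). Here our lower bound is logarithmic, and we do not claim that it is tight.

## 2 Related Work

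The impossibility theorems of Milionis, Papadimitriou, Piliouras and Spendlove [2] and of Soleymani et al. [1] use the topology of the equilibrium set of a single game. Our notion of stability compares different games, so it complements theirs. It follows the tradition of algorithmic stability [3, 4] and of Lipschitz randomized algorithms [5]. Choosing a nearly best item from a list has a smoothness cost logarithmic in the length of the list [6], attained by the exponential mechanism [7]. Section 4 proves a bound of this kind for a search problem that can be realized by equilibria.

Fixed-point theory provides the closest antecedent of Theorem 3.4. Following Benyamini and Sternfeld [8], Lin and Sternfeld [9] showed that every noncompact closed convex set in a Banach space has a Lipschitz self-map without approximate fixed points. Simon and Tomkowicz [10] constructed a Bayesian game without measurable approximate equilibria. Gradient structure changes the picture. Ekeland's principle [11] gives approximate stationary points without compactness, and the saddle point theorem [12] needs only one factor to be finite-dimensional. The positive half of Theorem 3.4 is a constrained relative of that theorem.

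A separate literature reduces fixed-point problems to min-max optimization. Daskalakis, Skoulakis and Zampetakis [13] did so with coupled constraints, and Bernasconi and Castiglioni [14] with product constraints. Later work gave exponential query bounds [15] and hardness for quadratic payoffs [16]. From [14] we take the expression $\langle F(x),x-y\rangle+\mu\|x-y\|^2$ and the idea that an unsolved variational inequality can transmit a signal. In [14, 16] the accuracy deteriorates polynomially with the instance size. We need absolute constants and a linear increase in dimension, which we obtain from a periodic gadget.

We also borrow tubes that join fixed points [17], their placement along a code [18], fast oscillations as in convex integration [19], and the simulation of nonlinear terms by extra box variables [16].

## 3 Approximate FONE and Stable Learners

Strategy sets $\mathcal X,\mathcal Y$ are nonempty bounded closed convex subsets of real Hilbert spaces. A *smooth zero-sum game* is a differentiable function $u$ with Lipschitz gradient on $\mathcal X\times\mathcal Y$. Player $x$ maximizes $u$ and player $y$ minimizes it. The game is *normalized* if $\|\nabla u\|\le1$ and $\nabla u$ is $1$-Lipschitz. We write
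$$\operatorname{dist}(u,u')=\sup_{\mathcal X\times\mathcal Y}\|\nabla u-\nabla u'\|.$$

**Definition 3.1.** A profile $(x,y)$ is an *$\varepsilon$-FONE* if
$$\operatorname{gap}_u(x,y):=\sup_{x'\in\mathcal X}\langle\nabla_xu(x,y),x'-x\rangle+\sup_{y'\in\mathcal Y}\langle\nabla_yu(x,y),y-y'\rangle\le\varepsilon .$$

For normalized games on subsets of unit balls, the unit-step projected residual $\mathcal R$ of [1] satisfies $\mathcal R^2\le\operatorname{gap}_u\le6\mathcal R$. Our results therefore hold for either measure.

We use two immediate properties of the gap. Over a product of strategy blocks, it is a sum of nonnegative block gaps. If each player's strategy enters the payoff through a continuous affine map, the gap equals the gap on the image sets.

**Definition 3.2.** A *learner* is any map $\mathcal A$ from normalized games to Borel probability measures on $\mathcal X\times\mathcal Y$. It is *$(\varepsilon,p)$-accurate* if, for every $u$, a sample from $\mathcal A(u)$ is an $\varepsilon$-FONE with probability at least $p$. It is *$L$-stable* if
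$$W_1(\mathcal A(u),\mathcal A(u'))\le L\operatorname{dist}(u,u')\qquad\text{for all }u,u',$$
where $W_1$ is the least expected distance between the outputs over all couplings.

The definition places no restriction on memory, running time, randomness or equilibrium selection. Let $B^m$ be the Euclidean unit ball of $\mathbb R^m$.

**Theorem 3.3 (Optimal stability).** *Let $\mathcal X=B^m$, $\mathcal Y=B^n$ and $d=\min\{m,n\}$.*

*(a) For every $\varepsilon>0$ there is an $(\varepsilon,1)$-accurate, $C_\varepsilon d$-stable learner, where $C_\varepsilon$ depends only on $\varepsilon$. The same holds on closed convex subsets of these balls.*

*(b) There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Let $M\ge2$ be an integer with $d\ge C\log M$. For every $(\varepsilon_0,p)$-accurate learner there are normalized games $u,u'$ with*
$$\operatorname{dist}(u,u')\le \frac{C\log M}{d}$$
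*whose outputs, under every coupling, are at least $c$ apart with probability at least $p-10/M$.*

Taking $p=2/3$ and $M=30$ shows that the best stability constant is $\Theta(d)$ for every fixed $\varepsilon\le\varepsilon_0$.

**Theorem 3.4 (Existence).** *Every smooth zero-sum game on $\mathcal X\times\mathcal Y$ has an $\varepsilon$-FONE for every $\varepsilon>0$ if and only if $\mathcal X$ or $\mathcal Y$ is compact in norm.*

For a probability space $\Omega$, let $\square(\Omega)=\{x\in L^2(\Omega):|x|\le1\}$. If $\Omega$ has $d$ equally likely points, this is the box $\square^d=[-1,1]^d$ with norm $(d^{-1}\sum_ix_i^2)^{1/2}$.

**Theorem 3.5 (Quadratic games on boxes).**

*(a) For some $\varepsilon>0$, there is a continuous quadratic payoff on $\square([0,1])\times\square([0,1])$ with no $\varepsilon$-FONE.*

*(b) On $\square^d\times\square^d$, Theorem 3.3(b) holds with $\log d$ in place of $d$ and with other absolute constants. The learner need only be accurate on normalized quadratic games, and $u,u'$ are quadratic.*

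**Table 1.** Best stability constant at fixed small accuracy and success probability $2/3$.

| Normalized zero-sum games | Stability constant | Reference |
|---|---|---|
| On balls, one payoff concave in its own strategy | $O(1)$ | Remark 6.2 |
| On $B^m\times B^n$ | $\Theta(\min\{m,n\})$ | Theorem 3.3 |
| Quadratic, on $\square^d\times\square^d$ | $\Omega(\log d)$ and $O(d)$ | Theorems 3.5 and 3.3(a) |

## 4 General Barrier to Stable Learning

All our negative results come from a matching problem. Fix $N\in\mathbb N\cup\{\infty\}$, and consider the complete bipartite graph with sides $\{P_0,\dots,P_N\}$ and $\{Q_1,\dots,Q_N\}$. Both sides are countably infinite when $N=\infty$.

A *weighted matching* $t$ gives each edge a weight $t_e\in[0,1]$, so that the edges of positive weight form a matching. A *defect* of $t$ is an edge with $0<t_e<1$, or a vertex that meets no edge of positive weight. For finite $N$, a defect always exists.

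A *drawing with margin $r$* places the vertices in a Hilbert space $H$ and assigns to each edge $e$ a compact set $S_e$ containing its endpoints. It requires $S_e$ and $S_f$ to be at least $9r$ apart whenever $e$ and $f$ have no common endpoint. Distance to an edge means distance to $S_e$.

**Definition 4.1.** A family of games $(u_t)$ on $\mathcal X\times\mathcal Y$ *encodes defects with constants $(\varepsilon,r,\Lambda)$* if there are a drawing with margin $r$ and $\Lambda$-Lipschitz maps $\pi_1,\dots,\pi_9:\mathcal X\times\mathcal Y\to H$, all independent of $t$, such that:

1. $\operatorname{dist}(u_t,u_{t'})\le\Lambda\|t-t'\|_\infty$;
2. for every $\varepsilon$-FONE $z$ of $u_t$, some $\pi_b(z)$ is within $3r$ of a defect of $t$.

**Theorem 4.2 (Matching barrier).** *Suppose $(u_t)$ encodes defects with constants $(\varepsilon,r,\Lambda)$.*

*(a) If $N=\infty$, some $u_t$ has no $\varepsilon$-FONE.*

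*(b) Let $k\ge1$ and $M\ge2$ be integers, and let $N=M^{k+1}+2\sum_{\ell=1}^kM^\ell\le3M^{k+1}$. For every learner that is $(\varepsilon,p)$-accurate on the family, there are two members at distance at most $\Lambda/k$ whose outputs, under every coupling, are at least $r/\Lambda$ apart with probability at least $p-10/M$.*

*Proof.* For (a), give weight $1$ to every edge $P_iQ_{i+1}$. This matching has no defect.

For (b), choose uniformly a matching that covers all the $Q_j$. It misses one $P_i$. Assign types to its edges uniformly at random, subject to these counts:

- for each $0\le\ell<k$, there are $M^{\ell+1}$ edges of type $(\ell,\ell+1)$ and $M^{\ell+1}$ of type $(\ell+1,\ell)$;
- there are $M^{k+1}$ edges of type $(k,k)$.

An edge of type $(\ell,\ell')$ receives weights $t_e=\ell/k$ and $t'_e=\ell'/k$. Edges outside the matching receive weight zero. Thus $\|t-t'\|_\infty=1/k$. Call an edge *falling* if $\ell'<\ell$.

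First condition on $t'$. For $0<\ell'<k$, the edges of weight $\ell'/k$ consist of $M^{\ell'+1}$ falling edges and $M^{\ell'}$ others. By symmetry, each is falling with probability $M/(M+1)$. The uncovered vertices are the missed vertex and the endpoints of the $M$ edges of type $(1,0)$. Each is an endpoint of a falling edge with probability at least $M/(M+1)$.

Given $t'$, a sample $z'\sim\mathcal A(u_{t'})$ is independent of the remaining randomness. Hence
$$\Pr[\text{some }\pi_b(z')\text{ is within }3r\text{ of a falling edge}]\ge \frac{pM}{M+1}\ge p-\frac1M. \tag{1}$$

Next condition on $t$. Every falling edge has positive weight in $t$. For $1\le\ell\le k$, the edges of weight $\ell/k$ consist of $M^\ell$ falling edges and $M^{\ell+1}$ others. A point of $H$ is within $4r$ of at most one edge of positive weight. So for $z\sim\mathcal A(u_t)$,
$$\Pr[\text{some }\pi_b(z)\text{ is within }4r\text{ of a falling edge}]\le\frac9M. \tag{2}$$

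By averaging, for some fixed pair $(t,t')$ the probability in (1) exceeds that in (2) by at least $p-10/M$. Under any coupling, the first event holds and the second fails with at least this probability. In that case $\|\pi_b(z)-\pi_b(z')\|\ge r$ for some $b$, so $\|z-z'\|\ge r/\Lambda$. ∎

## 5 Dimension Barrier for First-Order Nash

We now construct games to which Theorem 4.2 applies.

> A smooth zero-sum game of dimension $O(\log N)$ can encode the defects of a matching on $2N+1$ vertices, with all constants independent of $N$.

In this section and the appendix, bounds are uniform in $N$, in $t$ and in the dimension.

### 5.1 Warm-up: A Vector Field Whose Solutions Are Defects

For a vector field $F$ on a convex set $K$, put
$$\Gamma_F(w)=\sup_{w'\in K}\langle F(w),w'-w\rangle .$$

We use Hopf's extension theorem [20, Chapter 3, §6] in the following form. If $W\subset\mathbb R^q$, $q\ge2$, is a compact connected smooth domain, then every continuous map $\partial W\to\mathbb R^q\setminus\{0\}$ of degree zero extends continuously to $W$ without zeros.

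**Lemma 5.1.** *There are absolute constants $\gamma,r,c_0\in(0,1)$ and $R_1\ge1$ with the following property. Let $v_j$ $(1\le j\le N)$ and $v_e$ ($e$ an edge) be unit vectors in $H$ with pairwise inner products in $[-\gamma,\gamma]$. Then there are a drawing with margin $r$ and fields*
$$F_t=\sum_{l=0}^3\alpha^t_l\,\nabla\beta^t_l,\qquad \alpha_l^t,\beta_l^t:H\to\mathbb R, \tag{3}$$
*such that:*

1. *on any ball of fixed radius about the origin, $\alpha^t_l$, $\beta^t_l$ and their first three derivatives are bounded, and are Lipschitz in $t$ for $\|\cdot\|_\infty$;*
2. *if $K$ is the unit ball, every $w\in K$ with $\Gamma_{F_t}(w)<c_0$ is within $3r$ of a defect of $t$.*

*If the vectors form an orthonormal basis, property 2 also holds for $K=\{w:\|w\|\le1,\ \|w\|_{\ell^1}\le R_1\}$.*

*Proof.* **The base map.** Fix a smooth $\psi:\mathbb R\to[0,0.95]$ supported in $[0.8,0.95]$. Choose it so that $\psi(s)=s$ has exactly two positive solutions $s_-<s_+$, with $\psi'(s_-)>1>\psi'(s_+)$. Let
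$$T(w)=\sum_j\psi(\langle w,v_j\rangle)v_j .$$
For small $\gamma$ and $\|w\|^2\le1.2$, at most one $j$ has $\langle w,v_j\rangle\ge0.8$. The fixed points of $T$ in the unit ball are therefore
$$P_0=0,\qquad P_j=s_+v_j,\qquad Q_j=s_-v_j .$$
At any fixed positive distance from these points, $\|T(w)-w\|$ has a uniform positive lower bound.

For $e=P_iQ_j$, let $S_e$ be the union of the segments $[P_i,v_e/2]$ and $[v_e/2,Q_j]$. Let $E_e$ be the span of $v_e$, $v_j$ and, if $i\ne0$, $v_i$. Its dimension $q$ is $2$ or $3$.

**Cancelling one edge.** Suppose first that the vectors are orthonormal. Then $S_e$ contains no other vertex, and arcs without a common endpoint are disjoint. Only finitely many configurations occur up to isometry. So these separations are all at least $10r$, for some absolute $r<0.005$.

Identify $E_e$ with $\mathbb R^q$, and write $\hat T$ and $\hat S$ for $T|_{E_e}$ and $S_e$. There are three models: $i=0$, $i=j$, and all other edges. Let $O$ be the open $r$-neighborhood of $\hat S$. The zeros of $\xi-\hat T(\xi)$ in $\overline O$ are the two endpoints, with indices $+1$ and $-1$.

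Apply Hopf's theorem on a smooth connected neighborhood of $\hat S$ inside $O$, and mollify the resulting correction. This gives a smooth map $D:\mathbb R^q\to\mathbb R^q$, compactly supported in $O$, with
$$\hat T(\xi)+D(\xi)\ne\xi\qquad\text{for all }\xi\in\overline O. \tag{4}$$
Fix one such $D$ for each model.

**The field.** Return to nearly orthogonal vectors, with $\gamma$ small in terms of the choices above. The arcs form a drawing with margin $r$. Choose linear isometries $A_e:\mathbb R^q\to E_e$ that send the standard basis to within $O(\gamma)$ of the spanning vectors. Write $\xi_e=A_e^*w$, and let $\nu_e=\|w\|^2-\|\xi_e\|^2$ be the squared distance from $w$ to $E_e$.

Fix smooth cutoffs as follows:

- $\chi=1$ below $r^2/4$, and $\chi=0$ above $r^2$;
- $\chi_1=1$ below $2r^2$, and $\chi_1=0$ above $4r^2$;
- $\chi_2=1$ near $\overline O$, and $\chi_2=0$ outside the $2r$-neighborhood of $\hat S$;
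- $\chi_0=1$ below $1.1$, and $\chi_0=0$ above $1.2$.

For $l=1,2,3$, treating a missing third coordinate as zero, set
$$\alpha_l^t=\sum_et_e\,\chi(\nu_e)D_l(\xi_e),\qquad \beta_l^t=\sum_et_e\,\chi_1(\nu_e)\chi_2(\xi_e)\,(\xi_e)_l .$$
With $\Psi(s)=\int_0^s\psi$, set
$$\alpha_0^t=1,\qquad \beta_0^t=-\tfrac12\|w\|^2+\chi_0(\|w\|^2)\sum_j\Psi(\langle w,v_j\rangle).$$

The terms belonging to $e$ are supported within $3r$ of $S_e$. For a given $t$, different edges therefore have separated supports. When two matchings are compared, at most two edges contribute at any point. This proves property 1. On the unit ball it also gives
$$F_t(w)=T(w)-w+\sum_et_e^2\,\chi(\nu_e)A_eD(\xi_e).$$

**Its solutions.** Let $U_e=\{w:\xi_e\in\overline O,\ \nu_e\le r^2\}$. This set lies within $2r$ of $S_e$ and contains the balls of radius $r/2$ around both endpoints. Suppose $w\in K$ is more than $3r$ from every defect.

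If $w$ lies in no $U_e$ with $t_e>0$, it is at least $r/2$ from every vertex. Since $T(w)\in K$, we get $\Gamma_{F_t}(w)\ge\|T(w)-w\|^2$, which is bounded below.

Otherwise $w\in U_e$ with $t_e=1$. Only $v_i$ or $v_j$ can contribute to $T(w)$, so $w+F_t(w)$ is a bounded vector of $E_e$. If $\nu_e\ge r^2/4$, then $\|F_t(w)\|\ge r/2$. If $\nu_e<r^2/4$, then
$$A_e^*F_t(w)=\hat T(\xi_e)+D(\xi_e)-\xi_e+O(\gamma),$$
whose norm is bounded below by (4).

In both subcases $\|w\|\le0.96$, so $w+sF_t(w)$ lies in the unit ball for an absolute $s\in(0,1)$. For the second choice of $K$, take $R_1$ larger than the bound on $\|w+F_t(w)\|_{\ell^1}$; convexity then gives the $\ell^1$ constraint too. Thus $\Gamma_{F_t}(w)\ge s\|F_t(w)\|^2$, proving property 2. ∎

### 5.2 A Zero-sum Game That Encodes Defects

The field (3) is not a gradient. Differentiating $\sum_l\alpha_l\beta_l$ produces the unwanted terms $\beta_l\nabla\alpha_l$. We will introduce variables $a_l$ that are forced to follow $\alpha_l(w)$ while exerting almost no reaction on $w$.

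#### 5.2.1 A Periodic Gadget

The next game is periodic in a parameter $\theta$. Yet its $\theta$-derivative is positive at every approximate FONE that fails to solve the variational inequality for $F$. Write $s_+=\max\{s,0\}$.

**Lemma 5.2.** *Let $K$ be a closed convex subset of the unit ball, and let $F$ be a $C^2$ field with $\|F\|,\|DF\|\le B$ on $K$. Put $\mu_0=3B+1$ and*
$$f_\mu(x,y)=\langle F(x),x-y\rangle+\mu\|x-y\|^2 .$$
*There are $\sigma,\delta>0$ and a $2\pi$-periodic $C^2$ function $\varphi$, depending only on $B$ and $c_0$, such that*
$$g(x,y,\theta)=(\cos\theta)_+^3\,f_{\mu_0\sin\theta}(x,y)+\varphi(\theta)$$
*has the following property. If $(x,y)$ is a $\delta$-FONE of $g(\cdot,\cdot,\theta)$ on $K\times K$ and $\Gamma_F(x)\ge c_0$, then $\partial_\theta g(x,y,\theta)\ge\sigma$.*

*Proof.* Put $\kappa=c_0/(8\mu_0+2B)$, $\delta_1=\kappa^2/6$ and $\Delta=x-y$. We have
$$\nabla_xf_\mu=F(x)+DF(x)^*\Delta+2\mu\Delta,\qquad \nabla_yf_\mu=-F(x)-2\mu\Delta .$$
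Suppose $(x,y)$ is a $\delta_1$-FONE of $f_\mu$, where $|\mu|\le\mu_0$. The deviations $x'=y$ and $y'=x$ give
$$-\delta_1-B\|\Delta\|^2\le\langle F(x),\Delta\rangle+2\mu\|\Delta\|^2\le\delta_1 .$$
Consequently,
$$\big|f_\mu(x,y)+\mu\|\Delta\|^2\big|\le\delta_1+B\|\Delta\|^2. \tag{5}$$
For every $y'\in K$,
$$\langle F(x),y'-x\rangle=\langle F(x)+2\mu\Delta,y'-y\rangle-2\mu\langle\Delta,y'-y\rangle-\langle F(x),\Delta\rangle .$$
The right side is at most $\delta_1+(4\mu_0+B)\|\Delta\|$. So $\Gamma_F(x)\ge c_0$ forces $\|\Delta\|\ge\kappa$.

Define $\sigma=\kappa^2/16$ and
$$\varphi'(\theta)=\tfrac{\kappa^2}{2}\big(\tfrac14-(\cos\theta)_+^2\big),\qquad\varphi(0)=0.$$
The derivative has mean zero, so $\varphi$ is periodic. If $\mu=\mu_0\sin\theta$ and $\cos\theta>0$, then (5) gives
$$\begin{aligned}\partial_\theta g-\varphi'&=\cos^2\theta\,\big(-3f_\mu\sin\theta+\mu_0\|\Delta\|^2\cos^2\theta\big)\\&\ge\cos^2\theta\,\big((\mu_0-3B)\|\Delta\|^2-3\delta_1\big)\ \ge\ \tfrac{\kappa^2}2\cos^2\theta .\end{aligned}$$
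Hence $\partial_\theta g\ge2\sigma$ in this case.

At every point of $K\times K$ we also have $|\partial_\theta g-2\sigma|\le C(\cos\theta)_+^2$, with $C$ depending only on $B$ and $c_0$. So there is $c_1>0$ such that $\partial_\theta g\ge\sigma$ whenever $\cos\theta\le c_1$. Take $\delta=c_1^3\delta_1$. When $\cos\theta>c_1$, a $\delta$-FONE of $g$ is a $\delta_1$-FONE of $f_\mu$, and the preceding paragraph applies. ∎

#### 5.2.2 One-way Forcing and the Zero-sum Game

Take $F_t$ and either set $K$ from Lemma 5.1. Let $g_t$ be the gadget for $F_t$, with one bound $B$ for all $t$. Let $A$ bound every $|\alpha_l^t|$ on $K$.

The maximizer chooses $w\in K$, $a\in[-A,A]^4$, and eight points $x_{ls}\in K$ indexed by $l\in\{0,1,2,3\}$ and $s=\pm1$. The minimizer chooses eight points $y_{ls}\in K$. Call these strategy sets $\mathcal X_0$ and $\mathcal Y_0$. The payoff is
$$u_t=\sum_la_l\beta^t_l(w)+\frac G\omega\sum_{l,s}\big(s(\alpha_l^t(w)-a_l)\big)_+^3\;g_t(x_{ls},y_{ls},s\omega a_l). \tag{6}$$

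**Proposition 5.3.** *For suitable absolute $G$ and $\omega$, the games (6) encode defects with absolute constants. Their gradients are uniformly bounded and Lipschitz on any ball of fixed radius about the origin.*

*Proof.* For fixed $G$ and $\omega$, the smoothness bounds and the Lipschitz dependence on $t$ follow from property 1 of Lemma 5.1. Let $\pi_1,\dots,\pi_9$ read off $w$ and the eight points $x_{ls}$. By property 2, it suffices to show that at an $\varepsilon$-FONE one of these points has $\Gamma_{F_t}<c_0$.

Below, $C$ is an absolute constant independent of the four parameters $\tau,G,\omega,\varepsilon$. Choose these in order so that
$$C\tau<\frac{c_0}3,\qquad G\tau^3\sigma\ge2C+1,\qquad \frac G\omega\le\min\{\tau,1\},\qquad \varepsilon<\min\Big\{\tau,\frac{c_0}3,\frac{G\tau^3\delta}\omega\Big\}.$$
Consider an $\varepsilon$-FONE at which $\Gamma_{F_t}(x_{ls})\ge c_0$ for all $l,s$.

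We claim that $|a_l-\alpha_l^t(w)|\le\tau$ for every $l$. Otherwise, choose $s$ with $\rho:=s(\alpha_l^t(w)-a_l)>\tau$. The term $(l,-s)$ of (6) vanishes near this profile. The blocks $(x_{ls},y_{ls})$ enter the payoff only through $(G\rho^3/\omega)g_t$, so they form a $\delta$-FONE of $g_t$. Lemma 5.2 gives
$$s\,\partial_{a_l}u_t=s\beta^t_l(w)-\frac{3G\rho^2}\omega g_t+G\rho^3\partial_\theta g_t\ge-2C+G\tau^3\sigma\ge1 .$$
The deviation $a_l'=\alpha_l^t(w)$ then contributes more than $\tau$ to the gap, a contradiction.

By the claim,
$$\|\nabla_wu_t-F_t(w)\|\le\sum_l|a_l-\alpha_l^t(w)|\,\|\nabla\beta_l^t(w)\|+O(G/\omega)\le C\tau .$$
Since $K$ has diameter at most $2$, we conclude that $\Gamma_{F_t}(w)\le\varepsilon+2C\tau<c_0$. ∎

### 5.3 Euclidean Balls and Arbitrary Noncompact Sets

A penalty transfers the construction to larger strategy sets.

**Lemma 5.4.** *Let $\mathcal X_0,\mathcal Y_0$ lie in balls of radius $R$. Suppose $\nabla u$ is bounded by $B$ and is $B$-Lipschitz on the product of these balls. For $\varepsilon\in(0,1)$ there is $\lambda=\lambda(B,R,\varepsilon)$ such that*
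$$\tilde u(x,y)=u(x,y)-\lambda\|x-\bar x\|^2+\lambda\|y-\bar y\|^2$$
*has the following property, where $\bar x,\bar y$ are the projections onto $\mathcal X_0,\mathcal Y_0$. For all strategy sets $\mathcal X\supseteq\mathcal X_0$ and $\mathcal Y\supseteq\mathcal Y_0$ inside the balls, every $\varepsilon/2$-FONE of $\tilde u$ projects to an $\varepsilon$-FONE of $u$ on $\mathcal X_0\times\mathcal Y_0$.*

*Proof.* The function $\|x-\bar x\|^2$ has the Lipschitz gradient $2(x-\bar x)$. The deviation to $\bar x$ gives
$$2\lambda\|x-\bar x\|^2-B\|x-\bar x\|\le1.$$
So $\|x-\bar x\|\to0$ uniformly as $\lambda\to\infty$.

For $x'\in\mathcal X_0$, the projection inequality gives $\langle x-\bar x,x'-x\rangle\le0$. Thus $\langle\nabla_xu,x'-x\rangle\le\langle\nabla_x\tilde u,x'-x\rangle$. The same reasoning applies to $y$. Therefore
$$\operatorname{gap}_u(\bar x,\bar y)\le\varepsilon/2+O_{B,R}\big(\|x-\bar x\|+\|y-\bar y\|\big),$$
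which is at most $\varepsilon$ for large $\lambda$. ∎

The penalty and the projections do not depend on $t$, so this operation preserves the encoding of defects. So does multiplying the payoffs by a positive constant, or pulling them back along bounded affine surjections of strategy sets.

*Proof of Theorem 3.3(b).* Let $H=\mathbb R^{d'}$ with $d'=\lfloor(d-4)/9\rfloor$. Random sign vectors and Hoeffding's inequality give $\lfloor e^{\gamma^2d'/4}\rfloor$ unit vectors with pairwise inner products in $[-\gamma,\gamma]$.

For the value of $N$ in Theorem 4.2(b), Lemma 5.1 needs at most $3N^2\le27M^{2k+2}$ vectors. We may therefore take $k=\lfloor d/(C'\log M)\rfloor\ge1$ for an absolute $C'$.

The sets $\mathcal X_0,\mathcal Y_0$ have dimension at most $d$ and lie in balls of absolute radius. Apply Lemma 5.4 to those balls. Pull the games back to $B^m\times B^n$ by scaled coordinate projections, and divide by an absolute constant to normalize them. Theorem 4.2(b) gives the claim. ∎

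*Proof of necessity in Theorem 3.4.* Suppose neither set is compact. Take $N=\infty$, an orthonormal basis of $H=\ell^2$, and the second choice of $K$ in Lemma 5.1. Each of $\mathcal X_0,\mathcal Y_0$ then lies in an $\ell^1$-ball of some radius $R_2$ in a copy of $\ell^2$.

The set $\mathcal X$ is weakly compact and contains a separated sequence. Passing to a subsequence gives $x_i\rightharpoonup x_\infty\in\mathcal X$ with $\inf_i\|x_i-x_\infty\|>0$. After passing to a further subsequence, the absolute values of the off-diagonal inner products of the normalized differences sum to at most $1/2$. Their Gram operator lies between $\frac12I$ and $\frac32I$.

Consequently, there is a bounded linear map sending $x_{2i}-x_\infty$ to $R_2b_i$ and $x_{2i+1}-x_\infty$ to $-R_2b_i$, where $(b_i)$ is the standard basis of $\ell^2$. The image of $\mathcal X-x_\infty$ is convex and weakly compact. It contains the $\ell^1$-ball of radius $R_2$, and hence $\mathcal X_0$.

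Do the same for $\mathcal Y$. Apply Lemma 5.4 to the two images and pull back. Theorem 4.2(a) gives a smooth game on $\mathcal X\times\mathcal Y$ whose gap is bounded away from zero. ∎

### 5.4 Quadratic Games on Boxes

Theorem 3.5 uses the same construction with orthonormal vectors. We approximate its payoff by a polynomial, express that polynomial through moments of random signs, and simulate the moments by box variables. The resulting dimension is polynomial in $N$, which accounts for the bound $\log d$. Appendix A gives the proof.

## 6 Stable Learning When One Strategy Set Is Compact

The positive results rest on one observation. If the maximizer runs gradient ascent forward in time and the minimizer runs gradient descent backward in time, then both movements increase $u$ in forward time.

Let $u$ be normalized and let $\mathcal X,\mathcal Y$ lie in unit balls. Fix $x_0\in\mathcal X$ and a horizon $J$. A path $\mathbf y=(y_0,\dots,y_J)\in\mathcal Y^{J+1}$ determines
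$$x_{k+1}=\operatorname{Proj}_{\mathcal X}\big(x_k+\nabla_xu(x_k,y_k)\big),\qquad z_k(u,\mathbf y)=(x_k,y_k).$$

**Lemma 6.1.** *If $\mathcal Y$ is compact, there are a path $\mathbf y$ and an index $k<J$ with $\operatorname{gap}_u(z_k)\le\sqrt{96/J}$.*

*Proof.* Fix $y_*\in\mathcal Y$. Define a continuous self-map $\Theta$ of $\mathcal Y^{J+1}$ by
$$\Theta(\mathbf y)_k=\operatorname{Proj}_{\mathcal Y}\big(y_{k+1}-\nabla_yu(z_k)\big)\quad(k<J),\qquad\Theta(\mathbf y)_J=y_* .$$
Its domain is compact and convex, so Schauder's theorem gives a fixed point. There, the projection inequalities give
$$\langle\nabla_xu(z_k),x_{k+1}-x_k\rangle\ge\|x_{k+1}-x_k\|^2,\qquad\langle\nabla_yu(z_k),y_{k+1}-y_k\rangle\ge\|y_{k+1}-y_k\|^2 .$$
By smoothness, $u(z_{k+1})-u(z_k)\ge\frac12\|z_{k+1}-z_k\|^2$. The oscillation of $u$ is at most $3$, so $\sum_k\|z_{k+1}-z_k\|^2\le6$.

Testing the same projection inequalities against arbitrary deviations gives
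$$\operatorname{gap}_u(z_k)\le3\|x_{k+1}-x_k\|+2\|y_{k+1}-y_k\|\le4\|z_{k+1}-z_k\| .$$
Choose the shortest step. ∎

*Proof of sufficiency in Theorem 3.4.* Exchanging the players and replacing $u$ by $-u$ if necessary, assume $\mathcal Y$ is compact. Rescale the sets and the payoff, and let $J\to\infty$ in Lemma 6.1. ∎

*Proof of Theorem 3.3(a).* Assume $d=n$ and take $J=\lceil1600/\varepsilon^2\rceil$, so that Lemma 6.1 gives gap at most $\varepsilon/4$. Since projections are nonexpansive,
$$\|z_k(u,\mathbf y)-z_k(u',\mathbf y')\|\le2^{J+1}\big(\operatorname{dist}(u,u')+\max_i\|y_i-y_i'\|\big).$$
Also, $|\operatorname{gap}_u(z)-\operatorname{gap}_{u'}(z')|\le6(\operatorname{dist}(u,u')+\|z-z'\|)$.

Fix a net in $\mathcal Y$ of mesh $2^{-J}\varepsilon/48$. Let $I$ be the set of pairs $i=(\mathbf y,k)$ with all entries of $\mathbf y$ in the net and $k<J$. A volume bound allows $\log(|I|+1)\le C_\varepsilon d$.

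Each $i$ gives a candidate $z_i(u)=z_k(u,\mathbf y)$ and a score $s_i(u)=\operatorname{gap}_u(z_i(u))$. Both are $C_\varepsilon$-Lipschitz in $u$. For every $u$, some score is at most $\varepsilon/2$.

Put $\lambda=(2/\varepsilon)\log(|I|+1)$. Output $z_i(u)$ with probability proportional to
$$q_i(u)=\big(e^{\lambda(\varepsilon-s_i(u))}-1\big)_+ .$$
Every possible output is an $\varepsilon$-FONE, and $\sum_iq_i\ge|I|$.

The segment from $u$ to $u'$ consists of normalized games. Along it, almost everywhere,
$$\sum_i|\dot q_i|\le\lambda C_\varepsilon\operatorname{dist}(u,u')\sum_i(q_i+1)\le2\lambda C_\varepsilon\operatorname{dist}(u,u')\sum_iq_i .$$
So the two distributions on $I$ differ by at most $2\lambda C_\varepsilon\operatorname{dist}(u,u')$ in total variation. Couple the indices optimally. Equal indices give outputs within $C_\varepsilon\operatorname{dist}(u,u')$, and unequal ones give outputs within $3$. Since $\lambda=O_\varepsilon(d)$, the claim follows. ∎

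**Remark 6.2.** The lower bound needs non-concavity on both sides. Suppose $u$ is convex in $y$. Let $y_u(x)$ minimize $u(x,y)+\frac\varepsilon8\|y\|^2$, with minimum value $\Phi_u(x)$. By strong convexity, $y_u(x)$ is $4/\varepsilon$-Lipschitz in both $x$ and $u$. The minimizer's gap there is at most $\varepsilon/2$, and $\nabla\Phi_u(x)=\nabla_xu(x,y_u(x))$.

Apply Theorem 3.3(a) to the rescaled function $\Phi_u$, with a one-dimensional dummy opponent, and output $(x,y_u(x))$. This learner has a stability constant independent of the dimension.

## 7 Conclusion

Randomization and equilibrium selection do not make FONE as stable a target as stationarity in optimization. For smooth zero-sum games on balls, at fixed small accuracy, the unavoidable sensitivity is linear in the smaller dimension. On bounded closed convex sets in Hilbert space, compactness of one side is exactly what guarantees approximate equilibria. Unbounded sensitivity and nonexistence both occur for quadratic payoffs on boxes.

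Our accuracy thresholds are very small, and we have not optimized $C_\varepsilon$. The optimal stability constant for quadratic games remains between $\log d$ and $d$.

## References

[1] A. Soleymani, G. Farina, P. Jaillet, G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.

[2] J. Milionis, C. Papadimitriou, G. Piliouras, K. Spendlove. An impossibility theorem in game dynamics. *PNAS*, 2023.

[3] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[4] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[5] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.

[6] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.

[7] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

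[8] Y. Benyamini, Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. AMS*, 1983.

[9] P. K. Lin, Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. AMS*, 1985.

[10] R. S. Simon, G. Tomkowicz. A Bayesian game without ε-equilibria. *Israel J. Math.*, 2018.

[11] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

[12] P. H. Rabinowitz. *Minimax Methods in Critical Point Theory with Applications to Differential Equations*. AMS, 1986.

[13] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.

[14] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

[15] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

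[16] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

[17] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[18] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[19] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[20] V. Guillemin, A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

[21] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

## A Proofs and Details for Quadratic Games

We prove Theorem 3.5. Use an orthonormal basis in Lemma 5.1, with $K$ the unit ball and $N$ finite or infinite. Write $\zeta$ for the joint profile in (6). We repeatedly use that a uniformly small change of the gradient causes a uniformly small change of the gap.

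### A.1 A Polynomial Payoff

The edge terms of $\alpha_l^t$ and $\beta_l^t$ have the form $t_eh(\xi_e,\|w\|^2)$, where $h$ belongs to a fixed finite list of smooth functions. Unless $e$ contains $P_0$, the function $h$ vanishes near $\xi=0$. It is then $\|\xi\|^2$ times a smooth function. Similarly, each vertex term of $\beta_0^t$ is $\langle w,v_j\rangle^2$ times a smooth function of $(\langle w,v_j\rangle,\|w\|^2)$.

Replace these smooth factors by polynomials that are $C^1$-close on the relevant compact sets. For edges containing $P_0$, approximate $h$ itself. At most one such edge has positive weight. Each basis vector belongs to at most two spaces $E_e$ with $t_e>0$, so
$$\sum_{e:\,t_e>0}\|\xi_e\|^2\le2\|w\|^2 .$$
The total errors in the functions and their gradients on $K$ are therefore arbitrarily small, uniformly in $t$ and $N$. Property 2 of Lemma 5.1 persists with $c_0/2$. The same bounded overlap gives property 1 for the new polynomials.

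Apply Proposition 5.3 to these data. Choose $R$ so that $\mathcal X_0,\mathcal Y_0$ lie in the balls of radius $R/2$ about the origin, and apply Lemma 5.4 with radius $R$. The resulting payoff is a fixed $C^1$ function of finitely many *features*:
$$a_l,\quad\alpha_l^t(w),\quad\beta_l^t(w),\quad\langle F_t(x_{ls}),x_{ls}-y_{ls}\rangle,\quad\|x_{ls}-y_{ls}\|^2,$$
and the squared norms of the blocks. The features and their gradients are uniformly bounded. We may thus replace the outer function by a $C^1$-close polynomial and still encode defects.

### A.2 Representation by Moments

Let $q_0$ bound the degrees of the features. Replace every weight $t_e$ by $t_e^{q_0}$. This change is Lipschitz and preserves the defects.

Each feature is now a polynomial in finitely many affine functions of $\zeta$ and *diagonal forms*
$$\sum_i\prod_{l=1}^q(B_l\zeta)_i,\qquad2\le q\le q_0, \tag{7}$$
where each $B_l$ is a linear map into $\ell^2$. Inner products of blocks and sums over vertices have this form directly. For a sum of edge monomials, take $(B_l\zeta)_e$ to be $t_e^{q_l}$ times the appropriate coordinate, with $q_l\ge1$ and $\sum_lq_l=q_0$. Edge monomials of degree below two occur only at $P_0$ and give affine functions. By bounded overlap, all these maps are bounded and Lipschitz in $t$ in operator norm.

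Let $\eta_1,\dots,\eta_{q-1}$ be independent sequences of independent unbiased signs, and let $\eta_q$ be their coordinatewise product. The expectation of $\prod_l\eta_{l,i_l}$ is $1$ when all indices $i_l$ agree, and $0$ otherwise. Hence (7) equals
$$\mathbb E\prod_{l=1}^q\langle\eta_l,B_l\zeta\rangle .$$
Khintchine's inequality bounds every fixed moment of each factor. It also extends the identity to infinite index sets. Products of such expectations are represented by independent copies.

The payoff therefore has the form
$$\mathbb E\,\Pi(L_t\zeta). \tag{8}$$
Here $\Pi$ is a fixed polynomial in finitely many variables, and $L_t$ is an affine map into vector-valued $L^2(\Omega)$ that is bounded and Lipschitz in $t$. The moments of $L_t\zeta$ of order $2\deg\Pi$ are uniformly bounded on the balls of radius $R$.

Only moments of bounded order are used. For any fixed $q'$, there are $q'$-wise independent unbiased signs on a uniform sample space of size polynomial in their number [21]. For finite $N$, we may thus take $\Omega$ uniform and of size $N^{O(1)}$.

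### A.3 Simulation by Box Variables

Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and put
$$\phi(s)=\max_{|b|\le1}\big(bs-b^2/2\big),\qquad\text{so that }\phi'=\operatorname{clip}.$$
By polarization, $\Pi$ is a linear combination of powers of linear forms. For each power $s^q$, interpolate its derivative piecewise linearly on a large interval, and extend the interpolant as a constant on each side. The moment bound makes the $L^2$ error uniformly as small as we wish.

Such an interpolant is a constant plus a finite linear combination of functions $\operatorname{clip}(as+b)$. Integrating, and using the boundedness of $L_t$, we approximate the gradient of (8) uniformly by that of
$$\ell_t(\zeta)+\sum_{i=1}^{q_1}c_i\,\mathbb E\,\phi(s_{i,t}(\zeta)). \tag{9}$$
The number $q_1$ and the coefficients $c_i\ne0$ are absolute. The maps $\ell_t$ and $s_{i,t}$ are affine, with values in $\mathbb R$ and $L^2(\Omega)$ respectively. They are bounded and Lipschitz in $t$.

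Introduce a variable $b_i\in\square(\Omega)$ for each $i$. Give it to the maximizer if $c_i>0$ and to the minimizer if $c_i<0$. Consider the quadratic payoff
$$\ell_t(\zeta)+\sum_ic_i\,\mathbb E\big[b_i\,s_{i,t}(\zeta)-b_i^2/2\big]. \tag{10}$$
At an $\varepsilon$-FONE, the deviation to $b_i^*=\operatorname{clip}(s_{i,t}(\zeta))$ gives
$$\varepsilon\ge|c_i|\,\mathbb E\big[(s_{i,t}(\zeta)-b_i)(b_i^*-b_i)\big]\ge|c_i|\,\|b_i^*-b_i\|^2 .$$
The $\zeta$-gradients of (9) and (10) therefore differ by $O(\sqrt\varepsilon)$. For a small absolute $\varepsilon$, the games (10) encode defects.

### A.4 Boxes for All Variables

It remains to put $\zeta$ on boxes. For each player, enlarge $\Omega$ by a sequence $\eta$ of $4$-wise independent signs, indexed by an orthonormal basis of that player's ambient space. Map $b\in\square(\Omega)$ to $R\,\mathbb E[b\eta]$.

The image is closed and convex, and lies in the ball of radius $R$ by Bessel's inequality. Since $\mathbb E\langle\eta,\xi\rangle^4\le3\|\xi\|^4$, Hölder's inequality shows that its support function satisfies
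$$R\,\mathbb E|\langle\eta,\xi\rangle|\ge R\|\xi\|/\sqrt3 .$$
The image thus contains the ball of radius $R/2$, so it is one of the strategy sets allowed in Lemma 5.4. Substitute these two linear maps into (10). The payoff stays quadratic and encodes defects with absolute constants.

After adding dummy variables, both players control the same absolute number of copies of $\square(\Omega)$. Such a product is a single box over a disjoint union of copies of $\Omega$, up to a constant rescaling of the norm.

If $N=\infty$, this probability space can be identified with $[0,1]$. Theorem 4.2(a) proves Theorem 3.5(a).

If $N$ is finite, the box is $\square^{d_0}$ with $d_0\le N^{O(1)}$. For any $d\ge d_0$, average the coordinates in $d_0$ groups of size $\lfloor d/d_0\rfloor$ and discard the rest. This maps $\square^d$ onto $\square^{d_0}$ with norm at most $\sqrt2$, so the games pull back to $\square^d\times\square^d$. Normalize them by an absolute factor.

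Since $N\le3M^{k+1}$, we may take $k=\lfloor\log d/(C'\log M)\rfloor$ for an absolute $C'$. Theorem 4.2(b) proves Theorem 3.5(b). ∎
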